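# Multi-Class Label Flipping Matches the Binary Trade-off Between Flips and Violations for Flip Factors up to 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Label flipping repairs a training set for individual fairness. It changes as few labels as possible so that the total similarity of differently labeled pairs is at most a limit $m$. The iFlipper system handles two classes and leaves multi-class classification and regression as future work.

An *$(a,b)$-algorithm* runs in polynomial time, uses at most $a$ times the optimal number of flips, and leaves total error at most $bm$. For two classes, threshold rounding gives one whenever $1/a+1/b\le1$. With three or more classes even the penalized problem is NP-hard, and the standard rounding doubles $b$.

We prove that this loss is avoidable. For every rational $a\in(1,3/2]$ and any number of classes, we give a deterministic $(a,\,a/(a-1))$-algorithm. Assuming the Small Set Expansion Hypothesis and P $\ne$ NP, no smaller $b$ is possible, even for two classes. In this range, the optimal trade-off therefore does not depend on the number of classes. Some upper bound on $a$ is necessary unless P = NP. For real labels with absolute-difference error, the same curve is achievable for every $a>1$ and is optimal under the same assumptions.

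## 1 Introduction

Individual fairness asks that similar people receive similar outcomes [8]. Training labels often fail this test. Zhang, Tae, Park, Chu and Whang [22] proposed to repair them before any model is trained. Their system, iFlipper, takes a similarity graph and a limit $m$ on the weight of edges whose endpoints disagree, and tries to meet the limit with few label changes. It rounds a linear program (LP). The result always meets the limit, but the bound on its extra flips depends on the instance.

That work leaves two questions. What trade-off between flips and violations can an efficient repair guarantee? And what happens when the label is a grade, a diagnosis or a score, and not a single bit? The authors name multi-class classification and regression as their next goals.

The multi-class case looks much harder. A binary LP solution is an average of its threshold labelings, with no loss in either flips or error. With $k$ classes, a rounding that preserves the expected number of flips can be forced to increase the error by a factor of $2-2/k$. Minimizing a weighted sum of flips and error also becomes NP-hard, since it includes multiway cut [6]. It is natural to expect this loss to multiply the loss caused by the limit, as it does for the standard methods.

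**We show that the two losses do not multiply, and that the first one disappears entirely when the flip factor is at most 3/2.** For any number of classes and every rational $0<\varepsilon\le1/2$, we find a labeling with

$$\text{flips}\le(1+\varepsilon)\,\mathrm{OPT},\qquad \text{total error}\le(1+1/\varepsilon)\,m .$$

This is exactly the guarantee known for two classes. Under the Small Set Expansion Hypothesis (SSEH) and P $\neq$ NP, it cannot be improved.

| Labels | Error factor from earlier techniques | Optimal error factor (under SSEH, P $\ne$ NP) |
|---|---|---|
| Two classes | $a/(a-1)$, following [9] | $a/(a-1)$ for all $a>1$ |
| Any number of classes | $2a/(a-1)$, following [13] | $a/(a-1)$ for $1<a\le3/2$ |
| Real numbers, absolute error | $a/(a-1)$, following [5] | $a/(a-1)$ for all $a>1$ |

Our algorithm repeatedly moves a set of examples into one class. It prices error so that a profitable move can overshoot the allowed error only if it repairs more than half of the current flips. At most one class can do that. If every useful move of that class overshoots, we use the LP solution to build a different move, which shrinks the current classes. The main work is to prove that this second move succeeds with no loss in the constants.

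Our guarantees concern the repaired training labels, and we report no experiments. The paper proceeds as follows.

- We define the problem and state the lower bound (Section 2).
- We give the multi-class algorithm and prove that it meets this bound for $1<a\le3/2$ (Section 3).
- We treat regression, and show that the multi-class result cannot extend to all $a$ unless P = NP (Section 4).

## 2 Problem Definition

### 2.1 Preliminaries

There are $n$ examples with original labels $y'_i\in[k]$. Each unordered pair has a rational similarity $W_{ij}\ge0$. Pairs with $W_{ij}>0$ are called *edges*. The number of classes $k$ is part of the input.

**Definition 1 (Flips and Total Error).** For a labeling $y$, let

$$\mathrm{flips}(y)=|\{i:y_i\ne y'_i\}|,\qquad \mathrm{err}(y)=\sum_{\{i,j\}}W_{ij}\,\mathbf 1[y_i\ne y_j].$$

For *real labels*, we replace $\mathbf 1[y_i\ne y_j]$ by $|y_i-y_j|$. A flip is still any change of a label.

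For two classes these are the quantities of [22], up to counting each pair once.

### 2.2 Label Flipping Optimization Problem

Given a limit $m\ge0$, define

$$\mathrm{OPT}=\min\{\mathrm{flips}(y):\mathrm{err}(y)\le m\}.$$

A constant labeling is always feasible. If $m=0$, it is optimal to give each connected component its most frequent label, so we assume $m>0$. Merging an unused class into a used one adds neither flips nor error. We therefore also assume $2\le k\le n$.

**Definition 2 ($(a,b)$-Algorithm).** An $(a,b)$-algorithm runs in polynomial time and always returns a labeling with at most $a\cdot\mathrm{OPT}$ flips and total error at most $bm$.

Our two main results match each other.

**Theorem 1.** *Assume SSEH and P $\ne$ NP. If the constants $a,b\ge1$ satisfy $1/a+1/b>1$, then there is no $(a,b)$-algorithm. This holds for every number of classes $k\ge2$ and for real labels.*

**Theorem 2.** *For every rational $a\in(1,3/2]$, there is a deterministic $(a,\,a/(a-1))$-algorithm for any number of classes. Its running time is polynomial in the input size and the numerator of $a$.*

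Theorem 1 is proved in Appendix A by a short reduction from a result of Raghavendra, Steurer and Tulsiani [20]. Theorem 2 is proved in Section 3.

### 2.3 Baseline Algorithms

**Rounding and Averaging.** Suppose that a random labeling has expected flips at most $\mathrm{OPT}$ and expected error at most $\gamma m$. If $1/a+\gamma/b\le1$, then

$$\mathbb E\left[\frac{\mathrm{flips}}{a\cdot\mathrm{OPT}}+\frac{\mathrm{err}}{bm}\right]\le1,$$

so some outcome meets both targets. For two classes, threshold rounding has $\gamma=1$, which gives the trade-off of Hayrapetyan et al. [9]. For many classes, Kleinberg–Tardos rounding [13] has $\gamma=2$, which gives $b=2a/(a-1)$.

The following adaptation of the gap example in [13] shows that a better rounding of this kind cannot remove the loss.

**Example 1.** Take $k\ge3$ groups. Group $g$ has one example from each class other than $g$, and its examples are joined by very heavy edges. Join every two groups by one edge of weight 1.

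Fractionally assign group $g$ uniformly to the classes other than $g$. This costs $k(k-2)$ flips and error $k/2$. A labeling that splits no group has at least $k(k-2)$ flips. If equality holds, the labeling is not constant, so its error is at least $k-1$. The ratio is $2-2/k$.

**Expansion Moves.** Local search with expansion moves [2] minimizes $\mathrm{flips}+\lambda\cdot\mathrm{err}$ up to the same factor of 2 on the error. A single move may also pass from too many flips to far too much error. Our algorithm uses these moves, but chooses $\lambda$ to control such jumps.

## 3 Multi-Class Label Flipping

Fix a rational $a\in(1,3/2]$ with numerator $r$ in lowest terms, and set

$$b=\frac a{a-1}\ge3,\qquad \delta=\frac1r,\qquad \eta=\frac{\delta}{k+3}.$$

We introduce the LP (Section 3.1) and the moves (Section 3.2). We then show that a suitable move always exists (Section 3.3) and bound the number of moves (Section 3.4).

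### 3.1 From Labelings to an LP

Give each example a probability vector $p_i$ over the classes, and write $d_{ij}=\frac12\|p_i-p_j\|_1$. We solve the standard relaxation [4, 13] with a limit on the error:

$$\min\ \sum_i\bigl(1-p_i(y'_i)\bigr)\qquad\text{s.t.}\qquad\sum_{\{i,j\}}W_{ij}\,d_{ij}\le m. \tag{1}$$

Let $p$ be an optimal solution, and let $F$ be its value rounded up to an integer. Then $F\le\mathrm{OPT}$. We will find a labeling with at most $aF$ flips and error at most $bm$.

Call a labeling *unfinished* if it has more than $aF$ flips and error less than $2m$. Fix an unfinished labeling $y$, and write $A=\mathrm{flips}(y)$ and $e=\mathrm{err}(y)$. Since $A$ and $F$ are integers, $A>aF$ implies $A\ge a(F+\delta)$. Hence

$$A-F-\delta\ \ge\ A/b\ >\ 0. \tag{2}$$

Define the *price* of error, and the priced value of the error still allowed:

$$\lambda=\frac{A-F-\delta}{2m-e},\qquad \kappa=\lambda(bm-e).$$

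Both are positive. By (2) we have $A\le\lambda b(2m-e)$. Since $b\ge3$, this gives

$$A+\lambda e\le2\kappa. \tag{3}$$

This is the only place where we use $a\le3/2$.

### 3.2 Relabeling Moves

A *move* $(S,c)$ gives label $c$ to every example in $S$. Call an edge *violated* if its endpoints have different labels in $y$, and *satisfied* otherwise. We use the following set functions.

- $N_c(S)$ is the number of $i\in S$ with $y'_i=c\ne y_i$.
- $\mathrm{lost}(S)$ is the number of $i\in S$ with $y_i=y'_i$.
- $\mathrm{cut}(S)$ is the weight of satisfied edges with exactly one endpoint in $S$.
- $\mathrm{sav}_c(S)$ is the weight of violated edges with both endpoints in $S\cup y^{-1}(c)$.
- $\mathrm{sav}(S)$ is the weight of violated edges with both endpoints in $S$.

Set

$$g_c=N_c-\mathrm{lost},\qquad \Delta_c=\mathrm{cut}-\mathrm{sav}_c,\qquad h_c=g_c-\lambda\Delta_c .$$

After the move $(S,c)$, there are at most $A-g_c(S)$ flips and the error is at most $e+\Delta_c(S)$. Both bounds are exact when $S$ avoids $y^{-1}(c)$. Otherwise, $\mathrm{lost}$ and $\mathrm{cut}$ can only overcount.

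**Definition 3 (Admissible Move).** A move $(S,c)$ is admissible if $h_c(S)\ge\eta$ and $\lambda\Delta_c(S)\le\kappa$.

The second condition ensures that the new error is at most $bm$.

One minimum cut computation maximizes $h_c$ [2, 14]. Indeed, in terms of the indicators $s_i$ of $S$, the function $-h_c$ is a linear function plus nonnegative multiples of $|s_i-s_j|$ and of $-s_is_j=\frac12(|s_i-s_j|-s_i-s_j)$.

**Averaging over Level Sets.** For a set function $\varphi$ with $\varphi(\emptyset)=0$ and a vector $v\ge0$, write

$$\varphi[v]=\int_0^\infty\varphi(\{i:v_i>\theta\})\,d\theta .$$

This is the Lovász extension [16]. If $\varphi$ is additive, then $\varphi[v]$ is linear in $v$. Also, $\mathrm{cut}[v]$ is the sum of $W_{ij}|v_i-v_j|$ over satisfied edges.

For each class $c$, let $u^c_i=p_i(c)$ if $y_i\ne c$, and let $u^c_i=0$ otherwise. Define

$$q=\sum_c u^c,\qquad G=\mathrm{cut}[q].$$

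Thus $q_i=1-p_i(y_i)$ is the LP mass that example $i$ places outside its current class.

**Lemma 3.** $\displaystyle\sum_c h_c[u^c]\ge\delta+\lambda G.$

*Proof.* For the flips, we have

$$\sum_c g_c[u^c]=\sum_{i:\,y_i\ne y'_i}p_i(y'_i)-\sum_{i:\,y_i=y'_i}\bigl(1-p_i(y'_i)\bigr)\ge A-F.$$

Now consider a satisfied edge $\{i,j\}$. The vectors $u^c$ account for $|p_i(c)-p_j(c)|$ for every $c\ne y_i$, and $q$ accounts for $c=y_i$. The edge therefore contributes exactly $2W_{ij}d_{ij}$ to $\sum_c\mathrm{cut}[u^c]+G$.

A violated edge contributes to $\mathrm{sav}_c[u^c]$ its weight times

- $p_j(c)$, if $c=y_i$;
- $p_i(c)$, if $c=y_j$;
- $\min\{p_i(c),p_j(c)\}$, otherwise.

Its total contribution is at least $W_{ij}\sum_c\min\{p_i(c),p_j(c)\}=W_{ij}(1-d_{ij})$.

Summing over all edges gives $\sum_c\Delta_c[u^c]+G\le2m-e$. Therefore

$$\sum_c h_c[u^c]\ge A-F-\lambda(2m-e)+\lambda G=\delta+\lambda G.\qquad\square$$

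The usual analysis of expansion moves discards the term $\lambda G$. We will need all of it.

### 3.3 Constructing an Admissible Move

Let $A_c=N_c([n])$ be the number of flipped examples whose original class is $c$. Let $*$ be a class that maximizes $A_c$. Algorithm 1 tries three families of moves.

> **Algorithm 1: Finding a move for an unfinished labeling.** Return the first admissible move found.
>
> 1. For each $c\ne *$, try $(S,c)$, where $S$ maximizes $h_c$.
> 2. Try $(S_\theta,*)$ for all $\theta\in[0,1)$, where $S_\theta=\{i:u^*_i>\theta\}$.
> 3. Let $J=\{\theta\in[0,1):h_*(S_\theta)\ge\eta\}$. Let $\ell=|J|$ and $M(x)=|J\cap[0,x)|$, where $|\cdot|$ denotes length. Define, coordinatewise,
> $$z=\min\{\ell,\ q-u^*\},\qquad t=\max\{M(q),\ z\}.$$
> Try $(T_s,*)$ for all $s\in[0,\ell)$, where $T_s=\{i:t_i>s\}$.

Steps 2 and 3 each examine at most $n+1$ distinct sets.

The idea behind Step 3 is as follows. If Step 2 fails, every threshold in $J$ is profitable but cuts too many edges. Step 3 applies these same thresholds to $q$. It thus selects examples by how weakly they belong to their current class, and the cost of the resulting boundary is bounded by $G$. The selection may flip additional examples. The vector $z$ lets us charge those flips to the moves rejected in Step 1.

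**Lemma 4.** *For every unfinished labeling, Algorithm 1 returns an admissible move.*

*Proof.* Suppose that all three steps fail.

**Step 1 fails.** For $c\ne*$, inequality (3) gives $A_c\le A/2\le\kappa$. If $h_c(S)\ge\eta$, then $\lambda\Delta_c(S)<g_c(S)\le\kappa$, so $(S,c)$ is admissible. Since the maximizer of $h_c$ was rejected,

$$h_c(S)<\eta\qquad\text{for all }c\ne *\text{ and all }S. \tag{4}$$

Put $\sigma=-\sum_{c\ne*}h_c[u^c]$. By (4), $\sigma\ge-(k-1)\eta$.

**Step 2 fails.** Let $H=\int_J h_*(S_\theta)\,d\theta$. Then $h_*[u^*]\le H+\eta$, so Lemma 3 gives

$$H\ge\lambda G+\sigma+\delta-\eta. \tag{5}$$

In particular $H\ge\delta-k\eta>0$, and hence $\ell>0$.

For $\theta\in J$, the move $(S_\theta,*)$ was rejected, so $\lambda\Delta_*(S_\theta)>\kappa$. Consequently $0<h_*(S_\theta)<A_*-\kappa$. Define

$$\tau=\frac{A_*-\kappa}{\kappa}>0,\qquad R=A-A_*+\lambda e\ge0 .$$

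The last bound on $h_*(S_\theta)$ and inequality (3) give, respectively,

$$H\le\ell\tau\kappa,\qquad R\le(1-\tau)\kappa. \tag{6}$$

The second inequality shows that $\tau\le1$. Since $g_*$ is additive, we also have

$$g_*[M(u^*)]=\int_J g_*(S_\theta)\,d\theta\ge H+\ell\kappa. \tag{7}$$

**The cost of adding $z$.** Define

$$\rho=\mathrm{lost}+\lambda\,\mathrm{cut}-\lambda\,\mathrm{sav}.$$

For any $c\ne*$ we have $-\rho\le h_c$. Thus (4) implies $\rho(S)>-\eta$ for every $S$. We use the following bound, whose proof is in Appendix B.

**Lemma 4.1.** *If (4) holds, then $\rho[z]\le\sigma+(k-1)\eta+\ell R$.*

Let $Y=\lambda\,\mathrm{cut}[M(q)]+\rho[z]$. The function $M$ is 1-Lipschitz, so $\mathrm{cut}[M(q)]\le G$. Combining Lemma 4.1 with (5) yields

$$Y\le H+\ell R-(\delta-k\eta). \tag{8}$$

**A lower bound on the profit in Step 3.** The function $M$ is nondecreasing, is 1-Lipschitz, and takes values in $[0,\ell]$. Hence $0\le M(q)-M(u^*)\le z$, and so

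$$M(u^*)\le t\le M(u^*)+z .$$

We apply the left inequality to $N_*$ and the right one to $\mathrm{lost}$. Together with (7), this gives

$$g_*[t]\ge H+\ell\kappa-\mathrm{lost}[z]. \tag{9}$$

Write $T_s=U_s\cup Z_s$, where $U_s=\{i:M(q_i)>s\}$ and $Z_s=\{i:z_i>s\}$. We have $\mathrm{cut}(T_s)\le\mathrm{cut}(U_s)+\mathrm{cut}(Z_s)$ and $\mathrm{sav}_*(T_s)\ge\mathrm{sav}(Z_s)$. Therefore

$$\lambda\Delta_*(T_s)\le\lambda\,\mathrm{cut}(U_s)+\rho(Z_s)-\mathrm{lost}(Z_s). \tag{10}$$

Integrating (10) over $s\in[0,\ell)$ and subtracting the result from (9), we obtain

$$h_*[t]\ge H+\ell\kappa-Y. \tag{11}$$

**An upper bound on the profit in Step 3.** Every $(T_s,*)$ was rejected. So either $h_*(T_s)<\eta$, or $\lambda\Delta_*(T_s)>\kappa$. In the latter case,

$$h_*(T_s)<A_*-\kappa=\tau\kappa<\tau\lambda\Delta_*(T_s).$$

In both cases, $h_*(T_s)\le\eta+\tau\max\{0,\lambda\Delta_*(T_s)\}$.

By (10) and $\rho(Z_s)>-\eta$, this maximum is at most $\lambda\,\mathrm{cut}(U_s)+\rho(Z_s)+\eta$. We integrate over $s\in[0,\ell)$ and use $\tau,\ell\le1$ to get

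$$h_*[t]\le2\eta+\tau Y. \tag{12}$$

**The contradiction.** Inequalities (11), (12) and (8), together with $\delta-k\eta>0$, imply

$$H+\ell\kappa\le2\eta+(1+\tau)Y\le2\eta+(1+\tau)(H+\ell R)-(\delta-k\eta).$$

On the other hand, (6) gives

$$(1+\tau)(H+\ell R)\le H+\tau^2\ell\kappa+(1-\tau^2)\ell\kappa=H+\ell\kappa .$$

It follows that $\delta\le(k+2)\eta$. This contradicts $\delta=(k+3)\eta$. $\square$

### 3.4 Putting Everything Together

> **Algorithm 2: Multi-class label flipping.**
>
> 1. Solve LP (1) and compute $F$.
> 2. Let $y$ be any constant labeling.
> 3. While $\mathrm{flips}(y)>aF$, apply the move returned by Algorithm 1.
> 4. Return $y$.

*Proof of Theorem 2.* The initial labeling has error zero. It is therefore either returned at once or unfinished.

Suppose that $y$ is unfinished. Lemma 4 supplies an admissible move. Let $A_1$ and $e_1$ be the flips and error after that move. Then $e_1\le bm$, and

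$$A_1+\lambda e_1\le A+\lambda e-\eta=F+\delta+2\lambda m-\eta. \tag{13}$$

If $A_1\le aF$, the algorithm stops with both guarantees, since $F\le\mathrm{OPT}$.

Otherwise $A_1\ge a(F+\delta)>F+\delta$, and (13) gives

$$\lambda(2m-e_1)\ge A_1-F-\delta+\eta>0.$$

The new labeling is again unfinished. Its price $\lambda_1$ satisfies

$$\lambda_1\le\lambda\,\frac{A_1-F-\delta}{A_1-F-\delta+\eta}\le\lambda\,\frac n{n+\eta}.$$

The initial price is at most $n/(2m)$. By (2), every unfinished labeling has price at least $1/(2bm)$. Since $b\le r$, the algorithm stops after $O(nkr\log(nr))$ moves. $\square$

**Complexity Analysis.** The algorithm solves one LP. Each move takes $k-1$ minimum cut computations and the evaluation of $O(n)$ level sets. The price is recomputed from the current labeling, so all numbers have polynomial bit length.

**Tightness Against the LP.** Without any complexity assumption, no algorithm can guarantee a better trade-off relative to the value of (1). Take two groups of $N$ examples with different labels. Connect each group internally by edges of weight 1, and join the groups by one such edge. For $m\in(0,1)$, the LP value is at most $(1-m)N$. Every labeling with error below 1 is constant and needs at least $N$ flips. If $1/a+1/b>1$, we can choose $m$ with $a(1-m)<1$ and $bm<1$, and then no labeling meets both targets.

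## 4 Regression and Large Flip Factors

### 4.1 Real Labels

For real labels, standard rounding already meets the lower bound of Theorem 1. We include the argument to complete the picture. Let $v_1<\dots<v_K$ be the distinct original labels.

**Lemma 5.** *For every real labeling, there is a labeling with values in $\{v_1,\dots,v_K\}$ that has no more flips and no more error.*

*Proof.* First clip all labels to $[v_1,v_K]$. Then choose one uniform $\theta\in[0,1)$. Round a label $x\in[v_l,v_{l+1})$ up to $v_{l+1}$ if $(x-v_l)/(v_{l+1}-v_l)>\theta$, and down to $v_l$ otherwise. Leave $v_K$ unchanged.

This map fixes every $v_l$, so it adds no flips. It is monotone and preserves each clipped label in expectation. Hence it preserves the expected distance between clipped labels, and some $\theta$ adds no error. $\square$

**Theorem 6.** *For real labels with absolute-difference error, there is a deterministic $(a,\,a/(a-1))$-algorithm for every constant $a>1$.*

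*Proof.* Let $p_i$ be a distribution on the $v_l$, and let $P_i(l)=\sum_{l'\le l}p_i(v_{l'})$. Solve (1) with

$$d_{ij}=\sum_{l<K}(v_{l+1}-v_l)\,|P_i(l)-P_j(l)|.$$

By Lemma 5, the LP value is at most $\mathrm{OPT}$.

As in [5], draw one uniform $\theta\in[0,1)$. Set $y_i=v_l$ for the least $l$ with $P_i(l)>\theta$. Then $y_i$ has distribution $p_i$. Moreover, $y_i\le v_l$ exactly when $P_i(l)>\theta$, so $\mathbb E|y_i-y_j|=d_{ij}$.

The averaging argument of Section 2.3 now applies with $\gamma=1$. If $\mathrm{OPT}=0$, no outcome has a flip, and we omit the first term. There are at most $nK+1$ outcomes, so we can try them all. $\square$

### 4.2 Large Flip Factors

For unordered classes, a restriction on $a$ cannot be avoided.

**Theorem 7.** *There is a constant $\gamma>1$ such that, unless P = NP, three-class label flipping has no $(a,\gamma)$-algorithm for any constant $a$. In particular, Theorem 2 fails for $a\ge\gamma/(\gamma-1)$ unless P = NP.*

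*Proof.* Three-terminal cut is MAX SNP-hard [6]. By [1], there is therefore a $\gamma>1$ for which it is NP-hard to distinguish optimum at most $m$ from optimum greater than $\gamma m$.

Take such an instance with $n_0$ vertices. Give terminal $c$ the label $c$, and give all other vertices label 1. Attach $\lceil an_0\rceil$ new examples of class $c$ to terminal $c$, using edges of weight greater than $\gamma m$.

A three-terminal cut of weight at most $m$ gives $\mathrm{OPT}\le n_0$. Conversely, consider a labeling with at most $an_0$ flips and error at most $\gamma m$. It violates none of the new edges, so it cannot flip a terminal. It therefore gives a three-terminal cut of weight at most $\gamma m$. $\square$

## 5 Related Work

Label flipping for individual fairness was introduced in [22]. Its rounding relies on the fact that an optimal binary LP solution needs only one fractional value. For multiple classes, that paper suggests grouping the labels or solving one-versus-all problems, without an approximation guarantee. Petersen et al. [18] use similarity graphs to smooth a model's predictions after training. Charikar, Gupta and Schwartz [7] and Kalhan, Makarychev and Zhou [12] control the violations at individual vertices, whereas we control their sum.

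The closest result on the trade-off is by Hayrapetyan, Kempe, Pál and Svitkina [9]. They obtain the curve $1/a+1/b=1$ for finding a small set whose boundary is within a budget, which is a two-class problem. We are not aware of an earlier result that attains this curve for more classes.

Minimizing a weighted sum of flips and error is a case of uniform metric labeling [13]. Its LP is closely related to that of multiway cut [4], whose best known roundings appear in [3]. Under the Unique Games Conjecture, these LPs give the optimal ratios for such single-objective problems [17]. Theorem 2 does not improve those ratios. It shows that their loss is absorbed by the loss that the limit already forces. For ordered labels, the exact solvability behind Theorem 6 is due to Ishikawa [10] and to Chekuri et al. [5].

Several of our tools are standard. Expansion moves are due to Boykov, Veksler and Zabih [2], and Komodakis and Tziritas [15] compare their local optima with the LP. Moves that also shrink a class appear in [21]. Updating a price to the current value of a ratio is Dinkelbach's method [11]. The new ingredients are the particular ratio that yields (3), the move in Step 3, and the analysis in Lemmas 4 and 4.1.

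## 6 Conclusion and Future Work

For every rational flip factor $1<a\le3/2$, multi-class label flipping admits the same error factor $a/(a-1)$ as binary label flipping. Under SSEH and P $\neq$ NP, this factor is optimal. The same curve describes regression with absolute-difference error for all $a>1$.

We have not determined the multi-class trade-off for $a>3/2$. Theorem 2 gives $b=3$ there, and Theorem 7 shows that the binary curve eventually becomes unattainable unless P = NP. The term $\lambda e$ in $R$ is what prevents our proof from reaching $a=b=2$. It would also be useful to treat classes that form a hierarchy, and to remove SSEH from Theorem 1.

## A Proof for Theorem 1

Consider a weighted graph with weights $w$ normalized so that the weighted degrees $\mu(v)$ are positive and sum to 1. Write $\partial(S)$ for the weight of the edges leaving $S$.

SSEH [19] states that for every $\xi>0$, there is a $\nu>0$ for which the following two cases are NP-hard to distinguish in a regular graph:

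- Some $S$ with $\mu(S)=\nu$ has $\partial(S)\le\xi\nu$.
- Every $S$ with $\mu(S)=\nu$ has $\partial(S)\ge(1-\xi)\nu$.

We use the main theorem of [20], with its Gaussian expansion bound specialized to sets of constant volume.

**Fact ([20]).** *Assume SSEH. For every integer $Q\ge2$ and every $\beta\in(0,1/2)$, there is a $c_0>0$ such that, for all sufficiently small $\epsilon>0$, the following cases are NP-hard to distinguish for a weighted graph.*

- *Yes: the vertices can be partitioned into $Q$ sets, each with $\mu(S)=1/Q$ and $\partial(S)\le2\epsilon/Q$.*
- *No: every $S$ with $\beta\le\mu(S)\le1-\beta$ has $\partial(S)\ge c_0\sqrt\epsilon$.*

**Step 1: Parameters.** Since $1/a+1/b>1$, there is a rational $\pi\in(1-1/b,\,1/a)$. Let $Q$ be its denominator. Choose a rational $\beta\in(0,1/2)$ with

$$a(\pi+\beta)<1-\beta,\qquad b(1-\pi+\beta)<1-\beta .$$

Choose a rational $\epsilon$ small enough for the Fact and so that $\beta c_0/(2\sqrt\epsilon)\ge1$.

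**Step 2: Construction.** Given a graph with $n_0$ vertices, let $N=\lceil n_0/\beta\rceil$.

Replace each vertex $v$ by a group of $\lceil N\mu(v)\rceil$ examples with label 1. Add an anchor group of $N$ examples with label 0. Connect each group internally by a tree of edges of weight 1, and choose one representative from each group.

Join the representative of $v$ to that of the anchor with weight $\mu(v)$. Join the representatives of $u$ and $v$ with weight $\beta w_{uv}/(2\epsilon)$. Set $m=1-\pi+\beta$.

**Step 3: The Yes case.** Let $S$ be a union of $\pi Q$ parts. Then $\mu(S)=\pi$ and $\partial(S)\le2\epsilon$. Flip the groups of $S$ to 0. This uses at most $N\pi+n_0\le N(\pi+\beta)$ flips and leaves error at most $1-\pi+\beta=m$.

An $(a,b)$-algorithm must therefore return a labeling with

$$\mathrm{flips}<N(1-\beta),\qquad\mathrm{err}<1-\beta. \tag{14}$$

**Step 4: The No case.** Suppose that a labeling satisfies (14). For real labels, Lemma 5 lets us assume that all its labels are 0 or 1.

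The error is below 1, so every group has a single label. There are fewer than $N$ flips, so the anchor keeps label 0. Let $S$ be the set of vertices whose groups have label 0.

There are at least $N\mu(S)$ flips, so $\mu(S)<1-\beta$. The edges to the anchor contribute error at least $1-\mu(S)$, so $\mu(S)>\beta$. The edges leaving $S$ then contribute error at least

$$\frac{\beta}{2\epsilon}\,c_0\sqrt\epsilon\ge1,$$

which contradicts (14).

Checking (14) on the algorithm's output thus distinguishes the two cases. The argument does not depend on how many other labels are available. $\square$

## B Proof for Lemma 4.1

We use the notation of Section 3.3.

**Lemma 4.1.** *Suppose that $h_c(S)<\eta$ for every $c\ne*$ and every $S$. Let $z=\min\{\ell,\sum_{c\ne*}u^c\}$. Then*

$$\rho[z]\le-\sum_{c\ne*}h_c[u^c]+(k-1)\eta+\ell(A-A_*+\lambda e).$$

*Proof.* Let $\deg(S)$ be the sum of $W_{ij}\,|S\cap\{i,j\}|$ over violated edges. Define

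$$\psi=\mathrm{lost}+\lambda\,\mathrm{cut}-\sum_{c\ne*}N_c-\lambda\deg .$$

This function has three properties.

**(i) Subadditivity.** Every term of $\psi$ other than $\lambda\,\mathrm{cut}$ is additive. The triangle inequality therefore gives $\psi[v+v']\le\psi[v]+\psi[v']$.

**(ii) Comparison with $h_c$.** For $c\ne*$, the set function

$$-h_c-\psi=\sum_{c'\notin\{c,*\}}N_{c'}+\lambda(\deg-\mathrm{sav}_c)$$

is nondecreasing. To see this, let $s_i$ be the indicators of $S$. A violated edge contributes to $\deg-\mathrm{sav}_c$ its weight times $s_i+s_j-s_is_j$, or $s_i$, or $s_j$. Each of these is nondecreasing.

Hence, for $0\le v\le u^c$,

$$\psi[u^c]-\psi[v]\le-h_c[u^c]+h_c[v]\le-h_c[u^c]+\eta .$$

The last step uses the hypothesis and $v\le1$.

**(iii) Comparison with $\rho$.** The difference $\deg(S)-\mathrm{sav}(S)$ is the weight of the violated edges that touch $S$, which is at most $e$. Thus every $S$ satisfies

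$$\rho(S)-\psi(S)=\sum_{c\ne*}N_c(S)+\lambda\bigl(\deg(S)-\mathrm{sav}(S)\bigr)\le A-A_*+\lambda e .$$

Now list the classes other than $*$ as $c_1,\dots,c_{k-1}$. Starting from $z^0=0$, define

$$z^l=\min\{\ell,\ z^{l-1}+u^{c_l}\},\qquad v^l=z^{l-1}+u^{c_l}-z^l .$$

Then $z^{k-1}=z$. Since $z^{l-1}\le\ell$, we also have $0\le v^l\le u^{c_l}$.

Split the integral that defines $\psi[z^{l-1}+u^{c_l}]$ at level $\ell$, and apply (i):

$$\psi[z^l]+\psi[v^l]=\psi[z^{l-1}+u^{c_l}]\le\psi[z^{l-1}]+\psi[u^{c_l}].$$

By (ii), it follows that

$$\psi[z^l]-\psi[z^{l-1}]\le-h_{c_l}[u^{c_l}]+\eta .$$

Summing over $l$ gives $\psi[z]\le-\sum_{c\ne*}h_c[u^c]+(k-1)\eta$.

Finally, $z\le\ell$, so integrating (iii) over the level sets of $z$ gives $\rho[z]\le\psi[z]+\ell(A-A_*+\lambda e)$. Combining the last two bounds proves the lemma. $\square$
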